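# On the strength of t-branch split cuts for mixed-integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For mixed-integer sets with $n$ integer variables, finitely many rounds of $(n-1)$-branch split cuts may fail to give the convex hull, and a single round may need exponentially many branches. In this paper we show that $n$ branches already give a strong approximation. For rational data and every integer $k$ above a fixed polynomial in $n$, each inequality that stays valid when the integer variables range over multiples of $1/k$ is a single $n$-branch split cut. With $n-1$ branches this fails for every $k$. For arbitrary $k$ and $n\ge2$, the number of branches needed lies between $2^{\Omega(n/k)}$ and $n^{O(1)}2^{O(n\log^7 n/k)}$.

We apply these results to corner relaxations with $n$ rows whose fractional vertex has denominator $q$. The worst-case approximation factor of the $t$-branch split closure is infinite for $t<n$ and at most $q+n^{O(1)}$ for $t=n$. For $2n-1\le t\le 2^{n-5}$ it equals $q+n/\log t$, up to a factor polylogarithmic in $n$.

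## 1 Introduction and definitions

Cook, Kannan and Schrijver [4] found a mixed-integer set with two integer variables that has infinite split rank. Li and Richard [8] defined $t$-branch split cuts, which use $t$ split disjunctions at once, and conjectured that with $n$ integer variables the rank can be infinite even for $t=n-1$. Dash and Günlük [6] proved this conjecture. Dash, Dobbs, Günlük, Nowicki and Świrszcz [5] showed that some $t$ depending only on $n$ gives every facet in one round, and that this $t$ is at least exponential in $n$.

These results leave open how much can be guaranteed when $t$ is at least $n$ but far from exponential. We answer this question for two measures of strength. The first applies to every rational mixed-integer program, and compares cuts with the relaxation in which the integer variables range over multiples of $1/k$. The second is the usual approximation factor for corner relaxations. In both cases the threshold is exactly $t=n$. No guarantee is possible with $n-1$ branches, while $n$ branches give one that depends polynomially on $n$.

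### 1.1 t-branch split cuts and 1/k-integral points

Let
$$P=\{(x,y)\in\mathbb Z^n\times\mathbb R^l : Ax+Gy\le b\}$$
have rational data, and let $P^{LP}$ be its continuous relaxation. For $\pi\in\mathbb Z^n\setminus\{0\}$ and $\gamma\in\mathbb Z$, the *split set* $S(\pi,\gamma)$ consists of the points with $\gamma<\pi^Tx<\gamma+1$. We regard it as a subset of $\mathbb R^n$ or of $\mathbb R^{n+l}$, as convenient. A *$t$-branch split cut* is an inequality that holds on $P^{LP}$ outside the union of some $t$ split sets, not necessarily distinct. The points of $P^{LP}$ satisfying all such cuts form the *$t$-branch split closure*.

For a positive integer $k$, let
$$P(k)=P^{LP}\cap\big(\tfrac1k\mathbb Z^n\times\mathbb R^l\big).$$
Define $\tau(n,k)$ as the least $t$ such that, for every $P$ with $n$ integer variables, every rational inequality valid for $P(k)$ is a $t$-branch split cut for $P$. The case $k=1$ is the problem studied in [5].

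Our main result, Theorem 2.5, says that $\tau(n,k)\ge n$ for all $k$, and that equality holds once $k$ exceeds a threshold that is $O(n^5\log^2n)$. Theorem 3.5 gives upper and lower bounds for all $k$.

### 1.2 Corner relaxations and the Averkov-Basu-Paat bounds

A *corner relaxation* with $n$ rows is a nonempty set
$$P=\Big\{(x,s)\in\mathbb Z^n\times\mathbb R^l_+ : x=f+\sum_{j=1}^l r_js_j\Big\},\tag{1}$$
where $r_j\in\mathbb Q^n$ and $f\in\mathbb Q^n\setminus\mathbb Z^n$. Its *denominator* is the least positive integer $q$ with $qf\in\mathbb Z^n$. Integrality of a variable $s_j$ can be imposed at the cost of one more row.

Given $c\in\mathbb Q^l_+$, let $z_I$ and $z_t$ be the infima of $c^Ts$ over $P$ and over its $t$-branch split closure. The linear programming bound is $0$. Let $\rho(n,t,q)$ be the least $\rho\in[1,\infty]$ such that $z_t\ge z_I/\rho$ for all corner relaxations with $n$ rows and denominator $q$, and all $c$.

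Basu, Bonami, Cornuéjols and Margot [3] showed that the split closure can be arbitrarily weak when $n=2$. The closest earlier work for general $n$ is by Averkov, Basu and Paat [2], who studied intersection cuts from lattice-free polyhedra with at most $i$ facets. They proved that an approximation factor depending only on $n$ exists if and only if $i>2^{n-1}$. They also proved that a factor depending on $n$ and $q$ exists if and only if $i>n$. For $i=n+1$ their factor is $q$ times an exponential function of $n$.

Theorem 4.1 shows that $\rho(n,t,q)$ is finite exactly when $t\ge n$, and that
$$\rho(n,n,q)\le q+O(n^5\log^2n).$$
It also shows that the term $q$ cannot be reduced substantially before $t$ is of order $2^n$. For $2n-1\le t\le2^{n-5}$ it determines $\rho$ up to a polylogarithmic factor. The same construction lowers the factor of [2] for $n+1$ facets to $q+O(n^5\log^2n)$.

### 1.3 From cuts to coverings

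Call a set $U\subseteq\mathbb R^n$ *$k$-free* if it contains no point of $\frac1k\mathbb Z^n$. As observed in [6], an inequality is a $t$-branch split cut precisely when the points of $P^{LP}$ violating it can be covered by $t$ split sets.

**Lemma 1.1.** *The number $\tau(n,k)$ is the least $t$ such that every $k$-free rational polytope in $\mathbb R^n$ can be covered by $t$ split sets.*

*Proof.* If $P^{LP}$ is a $k$-free rational polytope in $\mathbb R^n$, then $0\le-1$ is valid for $P(k)$. Hence $\tau(n,k)$ split sets cover $P^{LP}$.

Conversely, suppose $t$ split sets suffice for every such polytope. Let $V$ be the set of points of $P^{LP}$ violating a rational inequality valid for $P(k)$. Its projection $U$ to $\mathbb R^n$ is convex and $k$-free, so every finite subset of $U\cap\mathbb Q^n$ is covered by $t$ split sets. By König's lemma, the countable set $U\cap\mathbb Q^n$ can be partitioned into $t$ classes so that every finite subset of a class lies in one split set.

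Let $X$ be a nonempty class, and choose a finite $X_0\subseteq X$ with the same affine hull. Consider the functions $\pi^Tx-\gamma$ for which $X_0\subseteq S(\pi,\gamma)$. Their values on $X_0$ lie in $(0,1)$ and have bounded denominators, so they have finitely many distinct restrictions to $X$. Suppose each restriction took a value outside $(0,1)$. Adding one witness for each to $X_0$ would give a finite subset of $X$ contained in no split set. Hence one split set contains $X$.

We thus have $t$ split sets covering $U\cap\mathbb Q^n$. The part of $V$ that they leave uncovered is a finite union of sets defined by rational linear inequalities, one of which is strict. It has no rational point, so it is empty. ∎

The *width* of a linear function on a polytope is the difference between its maximum and minimum. By the flatness theorem, there is a number $\omega_n\ge1$ with the following property: for $1\le m\le n$, every nonempty rational polytope in $\mathbb R^m$ without integer points has width at most $\omega_n$ for some primitive vector $\pi\in\mathbb Z^m$. Reis and Rothvoss [12, Theorem 8] showed that one can take
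$$\omega_n=O(n\log^2(2n)),$$
and we fix such a choice.

A *lattice subspace* is an affine subspace $A\subseteq\mathbb R^n$ spanned by its integer points. We identify $(A,A\cap\mathbb Z^n)$ with $(\mathbb R^m,\mathbb Z^m)$. Under this identification, the section of a $k$-free set by $A$ is $k$-free. An *integer affine function* is one of the form $\pi^Tx-\gamma$ with $\pi$ and $\gamma$ integral. Every such function on $A$ extends to one on $\mathbb R^n$, so every split set of $A$ is the intersection of $A$ with a split set of $\mathbb R^n$. A *lattice projection* is a linear map $T:\mathbb R^m\to\mathbb R^j$ with $T(\mathbb Z^m)=\mathbb Z^j$.

## 2 Main result

When $k>\omega_n$, a $k$-free polytope meets at most one lattice hyperplane in a flat direction. Covering both sides of that hyperplane and repeating inside it costs two split sets per dimension. To use only one, we look for a hyperplane that has almost all of the polytope on one side. The split sets chosen later will then also cover the thin part on the other side.

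Fix $n$. We call a point $y$ *central* in a polytope $W$ if
$$y-W\subseteq 8n\,(W-y).$$
The first lemma uses size reduction with respect to a general norm, as in Lovász and Scarf [9].

**Lemma 2.1.** *Let $U\subseteq\mathbb R^m$ be a nonempty $k$-free rational polytope, where $1\le m\le n$. There is a lattice projection $T:\mathbb R^m\to\mathbb R^j$ with $j\ge1$ such that each coordinate of $T$ has width at most $9n^2\omega_n/k$ on $U$, and no point of $\frac1k\mathbb Z^j$ is central in $T(U)$.*

*Proof.* Replacing $U$ by $kU$, we may assume $k=1$. We construct the coordinates $T_1,T_2,\dots$ one at a time, together with real linear functions $T_i^*$. Each $T_i^*$ will have width at most $(8n+1)\omega_n$ on $U$, and
$$T_i=T_i^*+\sum_{h<i}\theta_{ih}T_h^*,\qquad|\theta_{ih}|\le\tfrac12.\tag{2}$$
These properties give the required bound on the width of $T_i$.

Suppose $T=(T_1,\dots,T_j)$ has been constructed and some $y\in\mathbb Z^j$ is central in $T(U)$. This holds trivially for $j=0$. Let $A=\{x:Tx=y\}$. By centrality, for each $x\in U$ there is $p\in U$, depending only on $Tx$, such that
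$$\frac{x+8np}{8n+1}\in U\cap A.\tag{3}$$
In particular $U\cap A\neq\emptyset$, and $j<m$ because $U$ has no integer point. Apply the flatness theorem in $A$ and extend the resulting primitive function to $\mathbb R^m$. This gives an integer linear function $\pi$ of width at most $\omega_n$ on $U\cap A$ such that $(T,\pi)$ is a lattice projection.

If $x,x'\in U$ and $Tx=Tx'$, then (3) gives $|\pi(x-x')|\le(8n+1)\omega_n$. Let $E$ be the linear span of $U-U$, normed with unit ball $U-U$. By the Hahn–Banach theorem, the restriction of $\pi$ to $E\cap\ker T$ has an extension to $E$ of norm at most $(8n+1)\omega_n$. This extension agrees on $E$ with $\pi-\sum_{i\le j}u_iT_i$ for some real numbers $u_i$. Call the latter function $T_{j+1}^*$. Subtracting suitable integer multiples of $T_j,\dots,T_1$ from $\pi$, in this order, gives $T_{j+1}$ satisfying (2).

The construction can continue only while $j<m$, so it ends with the required projection. ∎

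We can now prove a one-sided form of the flatness theorem.

**Lemma 2.2.** *Let $U$ be as in Lemma 2.1 and let $k\ge100n^4\omega_n$. There is an integer affine function $g$, vanishing at some integer point, such that $h=\max_Ug$ satisfies*
$$0<h\le\tfrac35\qquad\text{and}\qquad\min_Ug\ge-\frac h{4n}.$$

*Proof.* Take $T$ from Lemma 2.1 and put $\beta=9n^2\omega_n/k<1/5$. Suppose first that some interval $T_i(U)$ lies strictly between consecutive integers $\gamma$ and $\gamma+1$. Then one of $T_i-\gamma$ and $\gamma+1-T_i$ maps $U$ into $(0,3/5]$, and it has the required properties.

Otherwise choose integers $y_i\in T_i(U)$, so that $|T_i-y_i|\le\beta$ on $U$. The point $y$ is not central in $T(U)$. Separating a point of $y-T(U)$ from $8n(T(U)-y)$ gives a real combination $\varphi=\sum_ia_i(T_i-y_i)$ with
$$\max_U\varphi>-8n\min_U\varphi.$$
This inequality forces $\max_U\varphi>0$. Put $\delta=n\beta/2$ and scale $\varphi$ so that $\max_U\varphi=(8n+2)\delta$.

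Obtain $g$ from $\varphi$ by rounding each $a_i$ to a nearest integer. Then $|g-\varphi|\le\delta$ on $U$, and so
$$(8n+1)\delta\le h\le(8n+3)\delta\le\frac{50n^4\omega_n}k\le\frac12,$$
$$-\min_Ug\le\frac{(8n+2)\delta}{8n}+\delta=\frac{(8n+1)\delta}{4n}\le\frac h{4n}.$$
Finally, $g$ vanishes at the integer solutions of $Tx=y$. ∎

We apply Lemma 2.2 in a decreasing sequence of lattice subspaces. Each function is at first defined only on a subspace, and the main issue is to extend it correctly.

**Lemma 2.3.** *Let $U\subseteq\mathbb R^n$ be a nonempty $k$-free rational polytope, where $k\ge100n^4\omega_n$. There are nonconstant integer affine functions $g_1,\dots,g_r$, with $r\le n$, such that $U$ is disjoint from each of the polyhedra*
$$D_j=\{x:g_1(x),\dots,g_{j-1}(x)\le0,\ g_j(x)\ge1\}\quad(1\le j\le r),$$
$$D_{r+1}=\{x:g_1(x),\dots,g_r(x)\le0\}.$$
*In particular, the $r$ split sets $\{x:0<g_j(x)<1\}$ cover $U$.*

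*Proof.* Let $A_0=\mathbb R^n$. As long as $U\cap A_{j-1}\ne\emptyset$, apply Lemma 2.2 to this section. Let $g_j$ be the resulting function, and let $p_j\in U\cap A_{j-1}$ attain its maximum $h_j$. Put $A_j=\{x\in A_{j-1}:g_j(x)=0\}$, which is a lattice subspace of dimension $n-j$. Since $U$ has no integer point, we reach $U\cap A_r=\emptyset$ for some $r\le n$.

Extend each $g_j$ to an integer affine function on $\mathbb R^n$, and define recursively
$$g_j^*=g_j-\sum_{i<j}\frac{g_j(p_i)}{h_i}\,g_i^*.$$
By induction, $g_j^*=g_j$ on $A_{j-1}$, the common zero set of $g_1^*,\dots,g_j^*$ is $A_j$, and
$$g_j^*(p_j)=h_j,\qquad g_j^*(p_i)=0\quad(i\ne j).\tag{4}$$
For $i>j$, the last equation holds because $p_i\in A_j$.

Now change the extension of $g_j$ by adding integer multiples of $g_{j-1},\dots,g_1$, in this order, so that
$$g_j=g_j^*-\sum_{i<j}\theta_{ji}g_i^*,\qquad0\le\theta_{ji}<1.\tag{5}$$
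This affects neither $g_j^*$ nor the values of $g_j$ on $A_{j-1}$.

Fix $x\in U$, and put $u_i=-g_i^*(x)/h_i$ and $\sigma_j=u_1+\dots+u_j$. We claim that if $g_1(x),\dots,g_j(x)\le0$, then $u_1,\dots,u_j\ge0$,
$$1+\sigma_j\le\Big(1+\frac1{4n}\Big)^j,\qquad\text{and}\qquad x^j:=\frac{x+\sum_{i\le j}u_ip_i}{1+\sigma_j}\in U\cap A_j.\tag{6}$$
The claim is trivial for $j=0$. Suppose it holds for $j-1$ and that $g_1(x),\dots,g_{j-1}(x)\le0$. By (4),
$$g_j^*(x)=(1+\sigma_{j-1})\,g_j(x^{j-1})\in(1+\sigma_{j-1})\Big[-\frac{h_j}{4n},\,h_j\Big].\tag{7}$$
Since $\sigma_{j-1}\le e^{1/4}-1<1/3$, equations (5) and (7) give
$$g_j^*(x)\le g_j(x)=g_j^*(x)+\sum_{i<j}\theta_{ji}h_iu_i\le\tfrac35(1+2\sigma_{j-1})<1.\tag{8}$$
If also $g_j(x)\le0$, then $u_j\ge0$ by (8), and $u_j\le(1+\sigma_{j-1})/(4n)$ by (7). This gives the bound on $\sigma_j$. The point $x^j$ lies in $U$ by convexity and in $A_j$ by (4). The claim follows.

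Inequality (8) shows that $x\notin D_j$ for $j\le r$. As $U\cap A_r=\emptyset$, statement (6) shows that $x\notin D_{r+1}$. Hence there is a first index $j$ with $g_j(x)>0$, and for this index $g_j(x)<1$. ∎

The next example shows that $n$ split sets are needed. Its proof separates the split sets parallel to a coordinate subspace from the others, as in [6, Lemma 2.1].

Let $e_1,\dots,e_n$ be the unit vectors. For a positive integer $M$, let $R_M$ consist of the vectors $\pm e_1$, which have *level* $1$, and the vectors $e_j\pm Me_i$ for $1\le i<j\le n$, which have level $j$.

**Lemma 2.4.** *Let $f$ be a multiple of $e_1$ and let $\alpha>0$. For all sufficiently large $M$, the polytope $f+\alpha\operatorname{conv}(R_M)$ cannot be covered by $n-1$ split sets.*

*Proof.* Let $Q_j$ be the polytope defined in the same way using only the vectors of level at most $j$. We show by induction that $j-1$ split sets cannot cover $Q_j$. This is clear for $j=1$.

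For $j\ge2$, the polytope $Q_j$ contains
$$F_j=f+\alpha e_j+\alpha M\operatorname{conv}\{\pm e_1,\dots,\pm e_{j-1}\}.$$
If one of the first $j-1$ entries of $\pi$ is nonzero, then $S(\pi,\gamma)$ meets the affine hull of $F_j$ in a slab of Euclidean width at most $1$. For large $M$, every such slab contains less than a fraction $1/n$ of the $(j-1)$-dimensional volume of $F_j$.

A cover of $Q_j$ by $j-1$ split sets must therefore include one with $\pi_1=\dots=\pi_{j-1}=0$. This split set misses $Q_{j-1}$, on which $\pi^Tx=0$. The other $j-2$ would cover $Q_{j-1}$, a contradiction. ∎

**Theorem 2.5.** *Let $P$ be a rational polyhedral mixed-integer set with $n$ integer variables, and let $k\ge100n^4\omega_n$ be an integer. Every rational inequality valid for $P(k)$ is an $n$-branch split cut for $P$. On the other hand, $\tau(n,k)\ge n$ for every $k\ge1$.*

*Proof.* The first statement follows from Lemmas 1.1 and 2.3.

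For the second, use Lemma 2.4 with $f=e_1/(k+1)$ and a rational $0<\alpha<1/(k(k+1))$. Write a point $x$ of this polytope using a convex combination of $R_M$, and let $j$ be the highest level with positive weight. If $j\ge2$, then $0<x_j\le\alpha<1/k$. If $j=1$, then $0<x_1<1/k$. Thus the polytope is $k$-free, and Lemma 1.1 applies. ∎

## 3 Smaller denominators

We now bound $\tau(n,k)$ for all $k$. The simple recursion mentioned at the start of Section 2 goes back to Lenstra [7], and gives the following.

**Lemma 3.1.** *If $k>\omega_n$, then $\tau(n,k)\le2n-1$.*

*Proof.* In dimension one, a single split set suffices. In dimension $2\le m\le n$, a nonempty $k$-free rational polytope has width less than $1$ for some primitive integer vector. Two split sets therefore cover all of it except its section by one lattice hyperplane. Apply induction to this section. ∎

For smaller $k$ we branch on several dimensions at once. Write $L=\ln(2n)$, and write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$. The *covering radius* $\mu(W)$ of a convex body $W\subseteq\mathbb R^m$ is the least $\mu$ with $\mathbb Z^m+\mu W=\mathbb R^m$. For an origin-symmetric convex body $Q$, let $Q^\circ$ be its polar and let $\ell(Q)=(\mathbb E\|\xi\|_Q^2)^{1/2}$, where $\xi$ is a standard Gaussian vector. We use the following known results in dimensions at most $n$.

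**(F1)** *Subspace flatness* [12, Theorem 3]. Every convex body $W$ has a lattice projection $T$ to some $\mathbb R^d$, $d\ge1$, with $\operatorname{vol}(T(W))^{1/d}\lesssim L^3/\mu(W)$.

**(F2)** *Rogers–Shephard inequality* (see [1]). For a convex body $W\subseteq\mathbb R^d$, $\operatorname{vol}(W-W)\le4^d\operatorname{vol}(W)$.

**(F3)** *The $\ell$-position*, due to Figiel, Tomczak-Jaegermann, Lewis and Pisier (see [1]). Every origin-symmetric convex body in $\mathbb R^d$ has an invertible linear image $Q$ with $\ell(Q)\ell(Q^\circ)\lesssim dL$.

**(F4)** *Urysohn and Sudakov inequalities* (see [1]). Let $Q'$ be the orthogonal projection of an origin-symmetric convex body $Q$ to an $i$-dimensional subspace. Then $\operatorname{vol}(Q')^{1/i}\lesssim\ell(Q^\circ)/i$. For every $r>0$, at most $\exp(C\ell(Q^\circ)^2/r^2)$ balls of radius $r$ are needed to cover $Q'$.

**(F5)** *Reverse Minkowski theorem* [11]. There is a number $0<\sigma\lesssim L$ such that, if all sublattices of a lattice $\Gamma$ have determinant at least $1$, then $\sum_{y\in\Gamma}\exp(-\sigma^2\|y\|^2)\le3/2$.

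Statement (F1) provides a projection of small volume. We need a projection with few integer points, and we obtain one by a further use of the tools in [12].

**Lemma 3.2.** *There is an absolute constant $C_0$ with the following property. If $W\subseteq\mathbb R^m$ is a convex body with $1\le m\le n$ and $\mu(W)\ge k/2$, then some lattice projection $T:\mathbb R^m\to\mathbb R^j$, $j\ge1$, satisfies*
$$|T(W)\cap\mathbb Z^j|\le\exp(C_0\,jL^7/k).$$

*Proof.* Consider $\operatorname{vol}(T(W-W))^{1/d}$ over all lattice projections $T$ to spaces $\mathbb R^d$ with $d\ge1$. The infimum is at least $1/\mu(W-W)>0$, and it is $\lesssim L^3/k$ by (F1) and (F2). Choose a projection whose value $v$ is at most twice the infimum. Let $Q\subseteq\mathbb R^d$ and $\Gamma$ be the images of $W-W$ and $\mathbb Z^m$. Apply a linear map to both so that (F3) holds and $\det\Gamma=1$. Then $\operatorname{vol}(Q)=v^d$.

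By Markov's inequality, $2\ell(Q)Q$ has Gaussian measure at least $3/4$, and hence volume at least $1$. Thus $2\ell(Q)v\ge1$, and (F3) gives
$$w:=\ell(Q^\circ)\lesssim dLv.$$

Let $\Gamma'$ be a primitive sublattice of $\Gamma$ of rank $d-i<d$, and let $\Pi$ be the orthogonal projection along its span. The choice of $v$ and (F4) imply
$$(\det\Pi\Gamma)^{1/i}\le\frac2v\operatorname{vol}(\Pi Q)^{1/i}\lesssim\frac di\,L.$$
We have $\det\Gamma'\cdot\det\Pi\Gamma=1$ and $(d/i)^i\le e^d$. Hence there is a number $2\le b\lesssim L$ such that every sublattice of $\Gamma$ has determinant at least $b^{-d}$.

Now choose a sublattice $\Gamma'$ minimizing $b^{2\operatorname{rank}\Gamma'}\det\Gamma'$, where the zero lattice has determinant $1$. A minimizer exists because only finitely many sublattices have determinant at most $1$, and it is primitive. The minimum is at most $1$, so $\operatorname{rank}\Gamma'\le d/2$.

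Let $\Pi$ project along this $\Gamma'$, and let $j\ge d/2$ be the rank of $\Pi\Gamma$. A sublattice $\Delta\subseteq\Pi\Gamma$ has a preimage in $\Gamma$ of determinant $\det\Gamma'\cdot\det\Delta$. By minimality, $\det\Delta\ge b^{-2\operatorname{rank}\Delta}$. Therefore (F5) applies to $b^2\Pi\Gamma$. Taking differences of lattice points, we see that any ball of radius $r$ contains at most $\frac32\exp(4\sigma^2b^4r^2)$ points of $\Pi\Gamma$.

The image of $W$ lies in a translate of $\Pi Q$. Cover this translate as in (F4), with $r^2=w/(\sigma b^2)$. The number $N$ of lattice points in the image is then at most $\frac32e^X$, where
$$0\le X\lesssim w\sigma b^2\lesssim dL^4v\lesssim jL^7/k.$$
If $N\ge2$, then $e^X\ge4/3$ and so $N\le e^{3X}$. The same bound is trivial if $N\le1$. Identifying $\Pi\Gamma$ with $\mathbb Z^j$ completes the proof. ∎

For lower bounds, we attach long segments with different directions to a family of integer points. The idea of using a different thin direction above each point comes from the exponential lower bound in [5].

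**Lemma 3.3.** *Let $y_1,\dots,y_N\in\mathbb Z^m$, let $d\ge2$, and let $J$ be a finite set of positive integers. Suppose that every $\lambda\in\mathbb R^N_+$ with $\sum_i\lambda_i\in J$ and $\sum_i\lambda_iy_i\in\mathbb Z^m$ has fewer than $d$ positive entries. Put $v_i=(1,i,\dots,i^{d-1})$ for $0\le i\le N$, and*
$$x_{ia}=(y_i,\ v_0/D+av_i)\in\mathbb Q^{m+d}\qquad(1\le i,a\le N).$$
*For every sufficiently large integer $D$:*

*(i) no nonnegative combination of the $x_{ia}$ with total weight in $J$ is integral;*

*(ii) each split set contains $x_{ia}$ for at most $dN$ of the $N^2$ pairs $(i,a)$.*

*Proof.* Any $d$ or fewer of the vectors $v_i$ are linearly independent. For each $I\subseteq\{1,\dots,N\}$ with $|I|<d$, choose an integer vector $w_I$ orthogonal to all $v_i$ with $i\in I$, but not to $v_0$. Take $D>\Lambda|w_I^Tv_0|$ for all such $I$ and all $\Lambda\in J$.

An integral combination of total weight $\Lambda\in J$ would use only the indices $i$ in some such set $I$. Applying $w_I$ to its last $d$ coordinates gives $\Lambda w_I^Tv_0/D$, which is not an integer. This proves (i).

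Consider a split set with normal $(u,w)\in\mathbb Z^m\times\mathbb Z^d$. If $w=0$, it contains none of the points. Otherwise $w^Tv_i=0$ for at most $d-1$ indices $i$. For each remaining $i$ we have $|w^Tv_i|\ge1$, so the split set contains $x_{ia}$ for at most one $a$. The total is at most $(d-1)N+N$. ∎

A standard random construction supplies suitable points $y_i$.

**Lemma 3.4.** *For all positive integers $k$ and $p$, the hypothesis of Lemma 3.3 can be satisfied with $m=12kp$, $N=2^p$, $d=2k$ and $J=\{1,\dots,k\}$.*

*Proof.* Divide the coordinates into $p$ blocks of size $12k$. Choose each $y_i$ by placing a single $1$ uniformly at random in each block, with all choices independent.

Call a set of coordinates *small* if it has exactly $k$ elements in each block. The probability that some small set contains the supports of $2k$ of the $y_i$ is at most
$$N^{2k}\binom{12k}{k}^p12^{-2kp}\le\Big(\frac{4\cdot12e}{144}\Big)^{kp}=\Big(\frac e3\Big)^{kp}<1.$$
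Fix an outcome in which this does not happen. If $\sum_i\lambda_iy_i$ is integral, with $\lambda\ge0$ and $\sum_i\lambda_i\le k$, then its support lies in a small set. That set contains the support of every $y_i$ with $\lambda_i>0$, so there are fewer than $2k$ such indices. ∎

**Theorem 3.5.** *For all $n\ge2$ and $k\ge1$,*
$$2^{n/(48k)}\ \le\ \tau(n,k)\ \le\ 11n^4\omega_n\exp(C_0\,nL^7/k).$$

*Proof.* We begin with the upper bound. Put $\varepsilon=C_0L^7/k$. We prove by induction on $m\le n$ that
$$\tau(m,k)\le11n^3\omega_n\,m\,e^{\varepsilon m},$$
where $\tau(0,k)=0$. Let $U\subseteq\mathbb R^m$ be a nonempty $k$-free rational polytope. After a slight enlargement we may assume it is full-dimensional. Take $T:\mathbb R^m\to\mathbb R^j$ from Lemma 2.1, and let $\bar y$ be the centroid of $W=T(U)$.

The standard inclusion $\bar y-W\subseteq j(W-\bar y)$ shows that each $y\in\frac12(\bar y+W)$ satisfies
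$$y-W\subseteq W-W\subseteq(j+1)(W-\bar y)\subseteq2(j+1)(W-y).$$
All these points $y$ are therefore central. Hence $\frac12(\bar y+W)$ is $k$-free, and $\mu(W)\ge k/2$. By Lemma 3.2, there is a lattice projection $T':\mathbb R^j\to\mathbb R^i$, $i\ge1$, such that $T'(W)$ has at most $e^{\varepsilon i}$ integer points.

For each coordinate of $T$, at most $9n^2\omega_n+2$ split sets with that normal meet $U$. Take all of them, at most $11n^3\omega_n$ in total. An uncovered point $x\in U$ has $Tx$ integral, and hence $T'Tx$ integral. The uncovered points thus lie in at most $e^{\varepsilon i}$ lattice subspaces of dimension $m-i$. Covering these sections by induction, we use at most
$$11n^3\omega_n\big(1+(m-i)e^{\varepsilon m}\big)\le11n^3\omega_n\,m\,e^{\varepsilon m}$$
split sets in all.

If $n<28k$, the lower bound follows from $\tau(n,k)\ge n\ge2$. Otherwise let
$$p=\lfloor(n-2k)/(12k)\rfloor\ge n/(24k).$$
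Lemmas 3.3 and 3.4 give points $x_{ia}$ in dimension $12kp+2k\le n$, which we embed in $\mathbb R^n$ by adding zero coordinates. Their convex hull is $k$-free by (i), and by (ii) it needs at least $2^p/(2k)$ split sets. Since also $\tau(n,k)\ge n\ge2k$, we obtain $\tau(n,k)^2\ge2^p$. ∎

## 4 Corner relaxations

We need two observations about the set (1). First, suppose $k\equiv1\pmod q$ and $(x,s)\in P(k)$. Then $(kx-(k-1)f,\ ks)\in P$. The inequality $c^Ts\ge z_I/k$ is therefore valid for $P(k)$, and it is rational by Meyer's theorem [10]. Consequently,
$$k\equiv1\ (\mathrm{mod}\ q)\ \text{ and }\ t\ge\tau(n,k)\quad\Longrightarrow\quad\rho(n,t,q)\le k.\tag{9}$$

Second, after eliminating $x$, every cut has the form $a^Ts\ge a_0$ with $a\ge0$. Indeed, increasing $s_j$ by any positive multiple of the denominator of $r_j$ preserves feasibility.

**Theorem 4.1.** *There is an absolute constant $C_1$ such that the following hold for all $n,q\ge2$.*

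*(a) If $t\le n-1$, then $\rho(n,t,q)=\infty$.*

*(b) If $t\ge n$, then $\rho(n,t,q)\le q+100n^4\omega_n$.*

*(c) If $t\ge2n-1$, then $\rho(n,t,q)\le q+C_1nL^7/\ln t$.*

*(d) If $t\ge n$, then*
$$\rho(n,t,q)\ge\max\Big\{\Big(1-\frac t{2^{n-4}}\Big)(q+1),\ \frac n{124\log_2t}\Big\}.$$

*Proof.* (a) Take $f=e_1/q$, the rays $R_M$, and the all-ones cost vector $\mathbf 1$. If a feasible solution uses a ray of level at least $2$, then the total weight on its highest level is a positive integer. If it uses only level $1$, its cost is at least $1/q$, and this value is attained. Thus $z_I=1/q$.

Given $\alpha>0$, choose $M$ as in Lemma 2.4. Every $(n-1)$-branch split cut is then satisfied by some $s\ge0$ with $\mathbf 1^Ts=\alpha$. Its coefficients are nonnegative, so it is also satisfied by $s=\alpha\mathbf 1$. Hence $z_t\le(n^2-n+2)\alpha$, and $\alpha$ is arbitrary.

(b) Apply (9) and Theorem 2.5 to the least $k\ge100n^4\omega_n$ with $k\equiv1\pmod q$.

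(c) If $t\ge(11n^4\omega_n)^2$, then Theorem 3.5 gives $\tau(n,k)\le t$ for all $k\ge2C_0nL^7/\ln t$, and (9) applies. Otherwise $\ln t\lesssim L$. In that case Lemma 3.1 and (9) give $\rho(n,t,q)\le q+\omega_n$, which suffices because $\omega_n\lesssim nL^2$.

(d) Take points $x_{ia}$ from Lemma 3.3, with $D$ coprime to $q$. Suppose that $1+m+d\le n$ and $td<N$. Define a corner relaxation by
$$f=(-1/q,\,0),\qquad r_{ia}=(1/q,\,x_{ia}),\qquad c=\mathbf 1,$$
adding zero coordinates if necessary. It is nonempty, because we can give one ray a weight that is divisible by $D$ and congruent to $1$ modulo $q$. By the first row and Lemma 3.3(i), the cost of every feasible solution lies in
$$\{1,\,q+1,\,2q+1,\dots\}\setminus J.$$

By Lemma 3.3(ii), any $t$ split sets miss $f+r_{ia}$ for at least $N^2-tdN$ pairs $(i,a)$. Every $t$-branch split cut is thus satisfied by at least that many unit vectors $s$. As its coefficients are nonnegative, it is satisfied by $s=\mathbf 1/(N^2-tdN)$. It follows that
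$$z_t\le(1-td/N)^{-1}.\tag{10}$$

For the first bound we may assume $t<2^{n-4}$. Let the $y_i$ be the points of $\{0,1\}^{n-3}$, with $d=2$ and $J=\{1\}$. The hypothesis of Lemma 3.3 holds because every integer point of the cube is a vertex. Here $z_I\ge q+1$, and (10) gives the bound.

For the second bound, let $p=\lceil\log_2(4nt)\rceil$ and $k=\lfloor(n-1)/(12p+2)\rfloor$. If $k\ge1$, use the points from Lemma 3.4. Then $z_I\ge k+1$ and $td/N\le1/2$, so $\rho(n,t,q)\ge(k+1)/2$. This inequality is trivial if $k=0$. Finally, $p\le5\log_2t$, and hence
$$k+1\ge\frac n{12p+2}\ge\frac n{62\log_2t}.$$ ∎

The disjunction in Lemma 2.3 has at most $n+1$ terms, whereas a general $n$-branch split disjunction has $2^n$. This gives the improvement on [2] mentioned in the introduction.

Let $B$ be a polyhedron whose interior contains $f$ and no integer point, and let $\psi_B$ be the gauge of $B-f$. Recall that the *intersection cut* from $B$ is $\sum_j\psi_B(r_j)s_j\ge1$.

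**Corollary 4.2.** *Consider a corner relaxation with $n$ rows and denominator $q$, and let $c\in\mathbb Q^l_+$. If $s\ge0$ satisfies all intersection cuts from polyhedra with at most $n+1$ facets, then*
$$c^Ts\ge\frac{z_I}{q+100n^4\omega_n}.$$

*Proof.* Replacing $c$ by $c+\epsilon\mathbf 1$ and letting $\epsilon\to0$, we may assume $c>0$. Choose $k$ as in the proof of Theorem 4.1(b), and a rational $0<z<z_I/k$. The polytope
$$U=\Big\{f+\sum_jr_js'_j : s'\ge0,\ c^Ts'\le z\Big\}$$
is $k$-free.

The polyhedra $D_1,\dots,D_{r+1}$ of Lemma 2.3 cover $\mathbb Z^n$ and are disjoint from $U$. Strictly separate $U$ from each of them by a halfspace. The intersection $B$ of these halfspaces has at most $n+1$ facets, contains $U$ in its interior, and contains no integer point. Since $f+(z/c_j)r_j\in B$, we have $\psi_B(r_j)\le c_j/z$. The intersection cut from $B$ therefore implies $c^Ts\ge z$. Let $z$ increase to $z_I/k$. ∎

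## 5 Concluding comments

Theorem 4.1 shows that the step from $n-1$ to $n$ branches is the decisive one for corner relaxations. Suppose that $n\to\infty$, $q\ge n^6$ and $n\le t=o(2^n)$. Then parts (b) and (d) give $\rho(n,t,q)=(1+o(1))q$. In this range, $n$ branches have asymptotically the same worst-case guarantee as $2^{n/2}$ branches.

Some quantitative gaps remain. By Theorems 2.5 and 3.5, the least $k_0$ such that $\tau(n,k)=n$ for all $k\ge k_0$ lies between $\Omega(n/\log n)$ and $O(n^5\log^2n)$. We also do not know whether the factor $L^7$ in Theorem 3.5 can be replaced by a constant. Finally, our results concern the existence of cuts. The proofs use flat directions of convex sets, and they do not give a polynomial-time method for finding the cuts when $n$ is part of the input.

## References

[1] S. Artstein-Avidan, A. Giannopoulos and V. D. Milman, *Asymptotic Geometric Analysis, Part I*, American Mathematical Society, 2015.

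[2] G. Averkov, A. Basu and J. Paat, Approximation of corner polyhedra with families of intersection cuts, *SIAM Journal on Optimization* **28** (2018), 904–929.

[3] A. Basu, P. Bonami, G. Cornuéjols and F. Margot, On the relative strength of split, triangle and quadrilateral cuts, *Mathematical Programming* **126** (2011), 281–314.

[4] W. J. Cook, R. Kannan and A. Schrijver, Chvátal closures for mixed integer programming problems, *Mathematical Programming* **47** (1990), 155–174.

[5] S. Dash, N. B. Dobbs, O. Günlük, T. J. Nowicki and G. M. Świrszcz, Lattice-free sets, multi-branch split disjunctions, and mixed-integer programming, *Mathematical Programming* **145** (2014), 483–508.

[6] S. Dash and O. Günlük, On t-branch split cuts for mixed-integer programs, *Mathematical Programming* **141** (2013), 591–599.

[7] H. W. Lenstra, Jr., Integer programming with a fixed number of variables, *Mathematics of Operations Research* **8** (1983), 538–548.

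[8] Y. Li and J.-P. P. Richard, Cook, Kannan and Schrijver's example revisited, *Discrete Optimization* **5** (2008), 724–734.

[9] L. Lovász and H. E. Scarf, The generalized basis reduction algorithm, *Mathematics of Operations Research* **17** (1992), 751–764.

[10] R. R. Meyer, On the existence of optimal solutions to integer and mixed-integer programming problems, *Mathematical Programming* **7** (1974), 223–235.

[11] O. Regev and N. Stephens-Davidowitz, A reverse Minkowski theorem, *Annals of Mathematics* **199** (2024), 1–49.

[12] V. Reis and T. Rothvoss, The subspace flatness conjecture and faster integer programming, *Proceedings of FOCS 2023*. Theorem numbers and bounds refer to the revised version, arXiv:2303.14605.
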